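# Generalization with Atom-Variables via Unions of Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nantes-Sobrinho, Schmidt-Schauß, Baumgartner and Kutsia state that nominal generalization with atom-variables is unitary in the empty theory and finitary modulo associativity (A), commutativity (C) and AC. Their argument combines a rule system, an equivariance algorithm and a post-processing of freshness constraints. We give a short, self-contained proof that uses none of these. It rests on one observation: terms-in-context denote exactly the finite unions of higher-order patterns with a common skeleton.

The proof yields a terminating, sound and fully complete algorithm. For the empty theory and for C, it works over every signature. With associative symbols, it requires some non-constant symbol of the signature to be absent from the input. A condition of this kind is unavoidable: we give A- and AC-problems over a finite signature that have no finite complete set of generalizations.

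## 1 Introduction

To generalize two expressions is to find a third that has both as instances, and that is as specific as possible [11, 12]. For example, $f(\mathsf c,\mathsf c)$ and $f(\mathsf d,\mathsf d)$ are instances of $f(X,Y)$, but $f(X,X)$ is a better answer.

With binders, a generalization must also say which names may occur in the value of a variable, and how they are renamed between its occurrences. For nominal terms with concrete atoms, a best answer need not exist [3]. Schmidt-Schauß and Nantes-Sobrinho [13] therefore replaced atoms by *atom-variables*. The main result of [9] extends this framework to A, C and AC. It asserts that a terminating, sound and weakly complete algorithm produces one generalization in the empty theory and finitely many in the others. Here "weakly" means that freshness constraints may still have to be added to the output.

**Contributions.** We prove that a finite minimal complete set of generalizations is computable, and is a singleton in the empty theory, under the following condition.

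> **(S)** The signature has no associative symbol, or one of its symbols of positive arity does not occur in the input.

We replace the inputs by finitely many ground terms, generalize each by a pattern of bounded size, and join these patterns into one term-in-context. All the theories, and their mixtures, are treated together. There is no equivariance problem over atom-variables, no extended constraint language and no repair of the output.

Our statement departs from [9] in two ways, and both are forced.

- We use a different algorithm, because the rules of [9] are weakly complete only in a vacuous sense (Example 4).
- Condition (S) is absent from [9], but the result is false without it (Proposition 11). For infinite signatures violating (S), we still prove finiteness, though not computability (Proposition 10).

Our algorithm is an exhaustive search, and we claim no gain in efficiency.

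**Related Work.** The closest works are [9] and [13], to which [9] defers much of its completeness proof. From them we take the case distinction on the values of atom-variables, and the constraint $C\#\lambda A.\lambda B.C$ expressing $C\in\{A,B\}$. They obtain uniqueness using additional "EQR-constraints". By Lemma 1(b), ordinary constraints suffice if they may mention auxiliary atom-variables.

Patterns, and the pruning of their arguments, are due to Miller [8]. For fixed values of the atom-variables, Lemma 1(a) is the translation of Levy and Villaret [7]. That translation does not in general solve anti-unification with concrete atoms [3]; in our setting, closure under unions makes it work.

The uniqueness proof adapts the classical construction of Plotkin, Reynolds and Huet [11, 12, 5], whose pattern versions appear in [10, 4]. First-order A-, C- and AC-generalization is treated in [1], and bounding generalizations by size is folklore in that setting. Our test sets are characteristic samples in the sense of Angluin [2], obtained by Skolemization. The encoding of a disjunction in Proposition 11 follows an idea from the inclusion problem for pattern languages [6].

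## 2 Preliminaries

### 2.1 The Ground Language

Fix an infinite set of atoms $a,b,\dots$ and a signature $\Sigma$, finite or computably enumerated. The theory $E$ declares some binary symbols to be associative, commutative or both. The other symbols are *free*. Ground terms are
$$g::=a\mid f(g_1,\dots,g_n)\mid\lambda a.g .$$
Let $\approx$ be the congruence generated by $\alpha$-conversion and $E$. It preserves the number $|g|$ of nodes, the function symbols that occur, and the set $\mathrm{fa}(g)$ of free atoms. Each $\approx$-class is finite up to $\alpha$-conversion.

A *renaming* of $g$ is its image $\pi\cdot g$ under a finite permutation of atoms. Permutations that agree on $\mathrm{fa}(g)$ give $\alpha$-equivalent images. We write $a\#g$ for $a\notin\mathrm{fa}(g)$.

### 2.2 The Language with Atom-Variables

Terms over atom-variables $A,B,\dots$ and term-variables $X,Y,\dots$ are given by
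$$s::=W\mid\pi\cdot X\mid f(s_1,\dots,s_n)\mid\lambda W.s,\qquad W::=\pi\cdot A,\qquad \pi::=\mathit{id}\mid(W\ W')\circ\pi .$$
A *term-in-context* $T=(\nabla,s)$ consists of a finite set $\nabla$ of constraints $W\#s'$ and a term $s$. An *interpretation* $\rho$ maps atom-variables to atoms and term-variables to ground terms, and acts homomorphically. The *semantics* of $T$ is
$$[\![T]\!]=\{g\mid g\approx s\rho\text{ for some }\rho\text{ satisfying }\nabla\}.$$
This set is closed under renaming. We write $T\subseteq U$ for $[\![T]\!]\subseteq[\![U]\!]$.

## 3 The Semantics of Terms-in-Context as Unions of Patterns

A *pattern* is built like a ground term, but may also have leaves $X(a_1,\dots,a_k)$ with distinct atoms $a_i$. Within one pattern, each variable has a fixed number of arguments. Free atoms, renaming and $\approx$ extend to patterns by treating variables as free function symbols.

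A *substitution* $\theta$ for a pattern $q$ assigns to each $k$-ary variable of $q$ an expression $\bar x.v$. Its *body* $v$ is a pattern, in which the $k$ distinct *parameters* $\bar x$ are bound. The remaining free atoms of the bodies form $\mathrm{fa}(\theta)$, and we require
$$\mathrm{fa}(\theta)\cap\mathrm{fa}(q)=\emptyset .$$
To obtain $q\theta$, choose the bound atoms of $q$ outside $\mathrm{fa}(\theta)$. Then replace each $X(\bar a)$ by $\pi\cdot v$, where $\pi$ sends $\bar x$ to $\bar a$ and fixes the other free atoms of $v$. This is ordinary capture-avoiding substitution, so it respects $\approx$ and commutes with renaming.

Write $p\le q$ if a renaming of $p$ is equivalent to some $q\theta$, and let $[\![q]\!]$ be the set of ground terms $g\le q$. Swapping the atoms of $\mathrm{fa}(\theta)$ with new ones shows:

> **(F)** In the definition of $p\le q$, we may require $\mathrm{fa}(\theta)$ to avoid any given finite set.

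In particular, $\le$ is transitive: in $(q\tau)\theta$ we can make $\mathrm{fa}(\theta)$ avoid $\mathrm{fa}(q)$, and then $\tau\theta$ is a substitution for $q$.

The *skeleton* of a pattern or term is its tree with all information about atoms erased. A leaf $a$ or $W$ becomes $\square$, a binder becomes a bare $\lambda$, and a leaf $X(\bar a)$ or $\pi\cdot X$ becomes $X$.

**Lemma 1 (Representation).**

(a) From a term-in-context $T=(\nabla,s)$ one can compute finitely many patterns $p_i$, all with the skeleton of $s$, such that $[\![T]\!]=\bigcup_i[\![p_i]\!]$. We call them *the patterns of $T$*.

(b) From patterns $p_1,\dots,p_n$ ($n\ge1$) with a common skeleton one can compute a term-in-context $p_1\sqcup\dots\sqcup p_n$ with semantics $\bigcup_i[\![p_i]\!]$.

*Proof.* (a) Take a set $N$ with as many atoms as $T$ has atom-variables. Up to renaming, every interpretation maps these variables into $N$. Fix one of the finitely many such maps. Each $W$ now evaluates to an atom of $N$, and each $\pi$ to a permutation of $N$. The context $\nabla$ either becomes false, in which case we discard the map, or reduces to conditions $a\#X$ with $a\in N$.

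Let $\bar a_X$ list the atoms of $N$ that are not forbidden for $X$. Replace each $\pi\cdot X$ in $s$ by $X(\pi\cdot\bar a_X)$, obtaining a pattern $p$. A value $v$ is allowed for $X$ exactly when $\bar a_X.v$ has no free atom in $N$. In that case, substituting $\bar a_X.v$ into $X(\pi\cdot\bar a_X)$ gives $\pi\cdot v$. By (F), the chosen map therefore contributes exactly $[\![p]\!]$, up to renaming.

(b) Let $N$ be the set of all atoms occurring in the $p_i$, and let $k$ bound the arities of their variables. Take new atoms $x_1,\dots,x_k,z_1,\dots,z_n$. Rewrite each leaf $X(a_1,\dots,a_m)$ as
$$(x_1\ a_1)\cdots(x_m\ a_m)(x_{m+1}\ x_{m+1})\cdots(x_k\ x_k)\cdot X .$$
The rewritten patterns differ only in their atoms. So there is one term $r$, with atom-variables $C_1,\dots,C_l$, that becomes the $i$-th of them when each $C_j$ is replaced by a suitable atom $a_{ij}$.

Introduce an atom-variable $\hat a$ for each $a\in N\cup\{x_1,\dots,x_k,z_1,\dots,z_n\}$, and one more atom-variable $B$. Let $\Gamma$ consist of
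$$\hat a\#\hat b\ \ (a\ne b),\qquad \hat a\#X\ \ (a\in N,\ X\text{ in }r),$$
$$B\ \#\ \lambda\hat z_1.\cdots\lambda\hat z_n.B,\qquad C_j\ \#\ \lambda\hat a_{ij}.(\hat z_i\ C_j)\cdot B\ \ (\text{all }i,j).$$
By the first group of constraints we may assume, up to renaming, that $\hat a$ has the value $a$. The third says that $B$ is one of the $z_i$. Since $(z_i\ C_j)\cdot B=C_j$ holds exactly when $B=z_i$, the fourth says
$$B=z_i\ \Longrightarrow\ C_j=a_{ij}.$$

An interpretation satisfying $\Gamma$ thus chooses an index $i$ and, for each $X$, a value $v$ with no free atom in $N$. It sends $r$ to $p_i\theta$, where $X\theta=x_1\dots x_m.v$ and $m$ is the arity of $X$ in $p_i$. By (F), every member of $[\![p_i]\!]$ arises in this way, up to renaming. So $(\Gamma,r)$ has the required semantics. ∎

Call a pattern *small for* a ground term $g$ if its skeleton has at most $|g|$ nodes, its function symbols occur in $g$, and its variables have at most $|g|$ arguments. Up to the names of atoms and variables, there are finitely many such patterns.

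**Lemma 2 (Pruning).** For ground $g$, the relation $g\le q$ is decidable. If it holds, then $g\le q'\le q$ for some $q'$ that is small for $g$ and has the skeleton of $q$.

*Proof.* Suppose that a renaming of $g$ is equivalent to $q\theta$. Then the skeleton of $q$ and each body of $\theta$ have at most $|g|$ nodes and use only function symbols of $g$. Up to renaming atoms outside $q$, this leaves finitely many $\theta$. Each can be checked by trying the bijections $\mathrm{fa}(g)\to\mathrm{fa}(q\theta)$.

To obtain $q'$, delete from each variable the argument positions whose parameter is not free in its body. At most $|g|$ positions remain. The deletion is a substitution, so $q'\le q$, and the same bodies witness $g\le q'$. ∎

## 4 Generalization Problems modulo Equational Theories

A *generalization* of $T_1,T_2$ is a term-in-context $U$ with $T_1\subseteq U$ and $T_2\subseteq U$. A set of generalizations is *complete* if for every generalization $U$ it has a member $G\subseteq U$. It is *minimal* if its members are pairwise incomparable.

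> **Given:** terms-in-context $T_1$ and $T_2$.
>
> **Find:** a minimal complete set of generalizations of $T_1,T_2$.

**Theorem 3 (Main Theorem).** Under (S), a finite minimal complete set of generalizations of $T_1,T_2$ exists and can be computed. If $E=\emptyset$, then (S) always holds and the set is a singleton.

Weak completeness, as stated in [9], asks only for an output $(\Gamma,r)$ and a context $\Gamma'$ with $(\Gamma\cup\Gamma',r)\subseteq U$. Theorem 3 achieves this with $\Gamma'=\emptyset$. Read literally, the requirement is always met by $\Gamma'=\{A\#A\}$; the intention is that the strengthened output remains a generalization. The rules of [9] cannot always keep it satisfiable.

**Example 4.** Let $f$ be free, and consider $s=f(X,(A\ B)\cdot X)$ and $t=f(Y,Y)$ with empty contexts. Since $A=B$ is allowed, $s$ generalizes both.

The rules of [9] produce $f(Z_1,Z_2)$. Merging $Z_1$ and $Z_2$ would require one $\pi$ with $\pi\cdot X\approx(A\ B)\cdot X$ and $\pi\cdot Y\approx Y$ under all interpretations. The interpretation $A,X,Y\mapsto a$, $B\mapsto b$ excludes this. Under any satisfiable context, $f(Z_1,Z_2)$ has the instance $f(\lambda a.a,\lambda a.\lambda b.a)$, which is not an instance of $s$.

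## 5 An Anti-Unification Algorithm

**Idea of the algorithm.** A *test set* for $T$ is a finite set $K\subseteq[\![T]\!]$ such that, for every term-in-context $U$,
$$K\subseteq[\![U]\!]\ \Longrightarrow\ T\subseteq U .$$
Test sets reduce the problem to finitely many ground terms, and for those, small patterns suffice. Section 6 proves the following lemma.

**Lemma 5 (Test Sets).** If (S) holds for $T$, a test set for $T$ can be computed.

**Algorithm.** The input is a pair $T_1,T_2$ satisfying (S).

1. Compute the union $\{g_1,\dots,g_n\}$ of test sets for $T_1$ and $T_2$. If it is empty, both inputs have empty semantics; return $\{T_1\}$.
2. Up to the names of atoms and variables, list all tuples $(q_1,\dots,q_n)$ of patterns with a common skeleton such that $q_i$ is small for $g_i$ and $g_i\le q_i$.
3. For each tuple, form the *candidate* $q_1\sqcup\dots\sqcup q_n$.
4. Return the $\subseteq$-minimal candidates, keeping one for each semantics.

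### 5.1 Correctness Results

The next four statements prove Theorem 3. We assume (S) throughout, and omit the trivial case $n=0$.

**Theorem 6 (Soundness).** Every candidate is a generalization.

*Proof.* Its semantics contains both test sets. ∎

**Theorem 7 (Termination).** Each step is effective, and the output is finite.

*Proof.* For steps 1–3, use Lemmas 5, 2 and 1(b). For step 4, consider an instance of an input in which all term-variables have the value $\lambda a.a$. Every candidate has this instance, so it uses only function symbols of the input and satisfies (S). Lemma 5 reduces inclusion between candidates to finitely many membership questions, which Lemmas 1(a) and 2 decide. ∎

**Theorem 8 (Completeness).** The output is a minimal complete set.

*Proof.* Let $U$ be a generalization. Each $g_i$ is an instance of a pattern of $U$, and all these patterns have the same skeleton. Pruning them gives a tuple listed in step 2 with $q_1\sqcup\dots\sqcup q_n\subseteq U$. So the candidates form a finite complete set. Step 4 preserves completeness and ensures minimality. ∎

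**Theorem 9 (Uniqueness).** If $E=\emptyset$, the output is a singleton.

*Proof.* It suffices to construct a generalization contained in all others.

For ground $u$, let $o(u)$ be its class under renaming and $\alpha$-conversion. Let $\mathrm{args}(u)$ list its free atoms in order of first free occurrence. This list is $\alpha$-invariant and commutes with renaming. Hence $\mathrm{args}(u).u$ depends only on $o(u)$, up to the names of bound atoms and parameters.

For a tuple $\bar u=(u_1,\dots,u_n)$ of ground terms and $1\le i\le n$, define
$$L_i(\bar u)=\begin{cases}
u_i&\text{if every }u_j\text{ is an atom},\\
f(L_i(\bar u^1),\dots,L_i(\bar u^m))&\text{if }u_j=f(u_j^1,\dots,u_j^m)\text{ for all }j,\\
\lambda a_i.L_i(\bar u')&\text{if }u_j=\lambda a_j.u'_j\text{ for all }j,\\
X_{o(u_1),\dots,o(u_n)}(\mathrm{args}(u_i))&\text{otherwise.}
\end{cases}$$
By induction, the patterns $L_i(\bar u)$ have a common skeleton, $\mathrm{fa}(L_i(\bar u))=\mathrm{fa}(u_i)$, and
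$$L_i(\pi_1\cdot u_1,\dots,\pi_n\cdot u_n)=\pi_i\cdot L_i(\bar u).\tag{1}$$
The last two facts imply that $L_i$ respects $\alpha$-conversion in each argument. Substituting $\mathrm{args}(u_i).u_i$ for each $X_{o(u_1),\dots,o(u_n)}$ shows that $g_i\le L_i(\bar g)$. Hence $G=L_1(\bar g)\sqcup\dots\sqcup L_n(\bar g)$ is a generalization.

Let $U$ be any generalization. Write $g_i\approx q_i\theta_i$, where the $q_i$ are renamed patterns of $U$. For each variable $X$ of their skeleton, write $X\theta_i=\bar x_i.v_i$ and put
$$X\theta_i'=\bar x_i.L_i(v_1,\dots,v_n).$$
Then $\mathrm{fa}(\theta_i')=\mathrm{fa}(\theta_i)$, and induction on the skeleton gives
$$L_i(q_1\theta_1,\dots,q_n\theta_n)\approx q_i\theta_i' .$$
Indeed, at a variable this is (1), and at any other node it is one of the first three clauses. Thus $L_i(\bar g)\le q_i$ for all $i$, and $G\subseteq U$. ∎

For example, $f(\mathsf c,A)$ and $f(\mathsf d,A)$ give $L_1=L_2=f(X(),a)$. This pattern has the semantics of $(\{A\#X\},f(X,A))$, so it already carries the constraint that [9] must add afterwards.

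## 6 Test Sets modulo $E$

We now prove Lemma 5. By Lemma 1(a), it suffices to treat one pattern $p$ of $T$. We need finitely many instances of $p$ whose membership in $[\![U]\!]$ forces $[\![p]\!]\subseteq[\![U]\!]$.

The first is the term $e$ obtained by replacing every variable leaf by $\lambda y.y$. Put $d=|e|$. From now on assume $e\in[\![U]\!]$. Then the skeleton of $U$ has at most $d$ nodes and uses only function symbols of $p$.

### 6.1 With a Supply of Free Symbols

If $\Sigma$ has infinitely many free symbols of each arity, one more instance suffices. Obtain $g$ from $p$ by replacing each variable with its own new free symbol. If $g\in[\![U]\!]$, then $g\approx q\theta$ for a renamed pattern $q$ of $U$. The new symbols occur only in the bodies of $\theta$. Reading them as variables again gives $p\approx q\theta'$, so $[\![p]\!]\subseteq[\![q]\!]\subseteq[\![U]\!]$.

### 6.2 Under Condition (S)

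In general, we simulate the new symbols by terms that $q$ cannot look into. There are two cases.

- **(I)** Some symbol $h$ of positive arity does not occur in $p$.
- **(II)** All symbols outside $p$ are constants. By (S), no symbol is then associative, so $\approx$ preserves the depths of nodes.

**Splitting.** In case (II), we first push all variables to depth at least $d$. Replace $p$ by all instances $p\tau$ such that:

- the bodies of $\tau$ have depth at most $d$, with variables only at depth $d$;
- the arguments of these variables are parameters, or atoms occurring in $\tau$ as leaves or binders.

These instances cover $[\![p]\!]$. Indeed, given a ground $\theta$, choose its parameters and bound atoms distinct and new. Replace each subterm $u$ at depth $d$ of a body by a new variable, applied to those free atoms of $u$ that are parameters or occur at depth less than $d$ in some body. The resulting $\tau$ satisfies $p\theta\le p\tau$.

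There are finitely many such $\tau$ up to the names of atoms, variables and constants outside $p$. One representative of each suffices, because $[\![U]\!]$ is invariant under permuting those constants.

In either case, if $\Sigma$ has no symbol of arity at least 2, a ground term has at most one free atom. We then split further by deleting arguments, as in Lemma 2, in all ways that leave each variable at most one.

It remains to treat each resulting pattern $p'$, where $p'=p$ if no splitting was needed.

**Coding.** Let $X_1,X_2,\dots$ be the variables of $p'$, and let $M$ exceed the size of its skeleton. With $y$ new, encode lists of atoms by
$$\ell()=\lambda y.y,\qquad \ell(a)=\lambda y.a,\qquad \ell(a,\bar b)=\lambda y.f(a,\ell(\bar b),\dots,\ell(\bar b))\quad(\bar b\text{ nonempty}).$$
The last clause is needed only when a symbol $f$ of arity at least 2 exists.

Let $c$ be $\ell(\bar a)$ preceded by $iM$ further binders $\lambda y$. The *code* of $X_i(\bar a)$ is $h(c,\dots,c)$ in case (I), and $c$ in case (II). Equivalent terms also count as codes. A code determines $i$ and $\bar a$, and its free atoms are those of $\bar a$.

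Our test term $g$ is $p'$ with each variable leaf replaced by its code. Let $\delta$ be the map that replaces the outermost codes in a ground term by the leaves they encode. It preserves free atoms and commutes with renaming. We use three further properties.

1. *$\delta(g)=p'$.* We check that no code is rooted at a non-variable node of $p'$. In case (I), such a node is not labelled $h$. In case (II), the subterm there has either fewer than $M$ leading binders, or $iM+1+j$ of them with $0<j<M$. Neither is possible for a code.

2. *If $g'\approx g$, then $\delta(g')\approx p'$.* A single $\alpha$-, C- or A-step either acts within a code, or moves and renames whole outermost codes. The only possible exception is an A-step whose inner application, before or after the step, is a code. This needs an $h$ directly below another $h$. That does not occur in $g$, and no step creates it.

3. *If $g\approx q\theta$ for a renamed pattern $q$ of $U$, no code in $q\theta$ is rooted at a non-variable node of $q$.* In case (I), $q$ does not contain $h$. In case (II), these nodes have depth less than $d$, while by property 2 all codes have depth at least $d$.

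Now suppose $g\in[\![U]\!]$, say $g\approx q\theta$. Apply $\delta$ to the bodies of $\theta$ to obtain $\theta'$. By properties 2 and 3,
$$p'\approx\delta(q\theta)\approx q\theta' .$$
Hence $[\![p']\!]\subseteq[\![U]\!]$. This proves Lemma 5 and completes the proof of Theorem 3. ∎

## 7 Conclusion and Future Work

Freshness constraints can select among finitely many patterns with one skeleton. Under (S), this reduces finitarity to a size bound, and unitarity to the classical construction of least general generalizations.

We leave open the complexity of the problem, and whether the finite sets of Proposition 10 can be computed when (S) fails.

## A Additional Material: Problems that Violate (S)

This appendix is not used in the proof of Theorem 3.

**Proposition 10.** If $\Sigma$ is infinite, any two terms-in-context have a finite minimal complete set of generalizations.

*Proof.* If (S) holds, apply Theorem 3. Otherwise $\Sigma$ has infinitely many constants. We may assume that some input has a ground instance $e$.

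Let $U$ be a generalization, $p$ a pattern of an input, and $g=p\theta$ a ground instance. Replace the atoms of $\mathrm{fa}(\theta)$ by distinct constants occurring in neither $g$ nor $U$. This gives $g_0\le p$ with $\mathrm{fa}(g_0)\subseteq\mathrm{fa}(p)$.

Prune a pattern of $U$ that has $g_0$ as an instance, obtaining $q$. Every remaining argument is bound in $q$ or corresponds to a free atom of $g_0$, so all arities are at most $|e|+|\mathrm{fa}(p)|$. The new constants occur only in the bodies witnessing $g_0\le q$. Turning them into new atoms shows that $g\le q$.

The skeleton of $q$ has at most $|e|$ nodes and uses only function symbols of $e$. So, up to names, all these $q$ lie in a finite set independent of $U$. By Lemma 1(b), those arising for a given $U$ join to a generalization contained in $U$. The finitely many joins obtained in this way form a complete set, from which we keep one member for each minimal semantics. ∎

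**Proposition 11.** Let $\Sigma$ consist of one A- or AC-symbol and one free binary symbol. There are $T_1,T_2$ with generalizations $G_k$ ($k\ge2$) such that every generalization $(\Delta,t)\subseteq G_k$ has more than $k$ atom-variables in $t$. Hence no finite set of generalizations is complete, even if its members may be strengthened to other generalizations by adding constraints.

*Proof.* Write the associative symbol as juxtaposition and the free one as a pair $\langle\cdot,\cdot\rangle$. Longer tuples are nested pairs. A ground term is a nonempty word (a multiset, for AC) whose *letters* are atoms, abstractions or pairs. Consider the following terms.

| $i$ | $r_i$ | $u_i$ | $e_i$ |
|---|---|---|---|
| 1 | $X\,(\lambda D.X')\,X''$ | $AYB$ | $A\,(\lambda A.A)\,A$ |
| 2 | $X\,\langle X',X''\rangle\,X'''$ | $AYB$ | $A\,\langle A,A\rangle\,A$ |
| 3 | $XDDX'$ | $AYB$ | $AAAA$ |
| 4 | $XDX'DX''$ | $AYB$ | $AAAAA$ |
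| 5 | $X\,(\sigma\cdot X)$ | $Y$ | $AA$ |
| 6 | $X\,(\sigma\cdot X)$ | $AY$ | $AA$ |
| 7 | $\langle XD_kX',\ D_0\,(\pi\cdot X)(\pi\cdot X')\rangle$ | $\langle Y,Y\rangle$ | $\langle CBC,\ ACC\rangle$ |

The variables of different $r_i$ are renamed apart. The permutation $\sigma$ is a product of $k$ swappings of $2k$ unconstrained atom-variables. The permutation $\pi$ is the cycle $D_0\mapsto D_1\mapsto\dots\mapsto D_k\mapsto D_0$.

Let $\Delta_k$ say that $D_0,\dots,D_k$ are distinct, and put $R_i=[\![(\Delta_k,r_i)]\!]$. Let $\nabla$ say that $A,B,C$ are distinct, $A\#Y$ and $B\#Y$. Let $s_i$ be $\langle e_1,\dots,e_7\rangle$ with $u_i$ in place of $e_i$. Define
$$T_1=(\nabla,\ A\,s_1\cdots s_7\,A),\qquad T_2=(\nabla,\ A\,\langle e_1,\dots,e_7\rangle\,A),\qquad G_k=(\Delta_k,\ Z\,\langle r_1,\dots,r_7\rangle\,Z').$$

*$G_k$ is a generalization.* Under $\nabla$, the value of $e_i$ always lies in $R_i$. So it suffices to show that some row always *applies*, meaning that the value of $u_i$ lies in $R_i$.

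One of rows 1–4 applies unless $Y$ is a word of distinct atoms. In that case, let $m$ be its length. If $m\le k+1$, one of $Y$ and $AY$ has even length at most $2k$. Then $\sigma$ can exchange its halves, and row 5 or 6 applies. If $m\ge k+2$, row 7 applies, with $D_0,\dots,D_k$ the first $k+1$ atoms.

Note also that if $Y$ is a word of more than $2k$ distinct atoms, only row 7 applies. In rows 5 and 6, $\sigma$ would have to move every atom of the word.

*The lower bound.* Let $(\Delta,t)\subseteq G_k$ be a generalization. Since it contains $T_2$, its skeleton is no larger than that of $T_2$, which has the same size as that of $G_k$. Take an instance of $(\Delta,t)$ in which all term-variables are new atoms. By size, $G_k$ can match it only by mapping all its term-variables to atoms. So, after rearranging modulo $E$,
$$t=l\,\langle t_1,\dots,t_7\rangle\,l',$$
where $l,l'$ are leaves and $t_7$ is a pair.

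Take an instance of $T_1$ in which $Y$ is a word of more than $2k$ distinct atoms. Write it as $t\rho$, with $\rho$ satisfying $\Delta$. The letter $\langle t_1,\dots,t_7\rangle\rho$ is the value of some $s_i$, so $t_i\rho$ is the value of $u_i$. In particular, the term-variables of $t_i$ are mapped to words of atoms.

Reset all other term-variables to $\lambda a.a$. This adds no free atoms, so $\Delta$ still holds. The new instance has exactly one letter that is a pair, and it belongs to $[\![G_k]\!]$. Hence $t_i\rho\in R_i$, which forces $i=7$.

Next, in the values of the term-variables, replace by $\lambda a.a$ every free atom that is not the value of an atom-variable of $t$. By the same argument, the new value of $t_7$ lies in $R_7$. The permutations in $t$ fix the replaced atoms, so this value has the form $\langle w,w\rangle$. Moreover, every free atom of $w$ is the value of an atom-variable of $t$.

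Membership of $\langle w,w\rangle$ in $R_7$ implies that $\mathrm{fa}(w)$ is invariant under a cycle of length $k+1$ and contains one of its atoms. So $\mathrm{fa}(w)$ contains the whole cycle, and $t$ has at least $k+1$ atom-variables. ∎
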